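# A Sharp Observation Threshold for Sum-Product Convergence over All Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Informative observations are known to help the sum-product algorithm converge. This paper asks how informative they must be to guarantee convergence for *every* pairwise Markov random field with maximum degree $d+1\ge 3$ and edge potentials of range at most $\phi$. We measure an observation by the log-odds that it assigns to its preferred state. In the regime $d\tanh(\phi/2)>1$, where observations are needed, we show that the critical value is

$$\eta_c=\operatorname{arcosh}(d\sinh\phi-\cosh\phi)+d\,\operatorname{arcosh}\Big(\cosh\phi-\frac{\sinh\phi}{d}\Big)$$

for every number of states. Above this value, the messages converge to a unique fixed point at a rate independent of the graph and the alphabet. Below it, they can oscillate forever. Thus no multi-state model needs better observations than the antiferromagnetic Ising model. We also give a sufficient condition for reweighted sum-product, and show that the same value $\eta_c$ separates efficient approximation of the partition function from NP-hardness.

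**Keywords:** Markov random fields; sum-product algorithm; belief propagation; convergence analysis; multi-spin systems; computational thresholds.

## 1 Introduction

In denoising, segmentation and related problems, a Markov random field combines two sources of information. Edge potentials express prior beliefs about neighboring variables, and node potentials record what was observed. Posterior marginals are commonly approximated with the sum-product algorithm, which need not converge on a graph with cycles. Strong interactions tend to destabilize the updates, whereas reliable observations tend to stabilize them.

The first of these effects is well understood. Tatikonda and Jordan [1] related convergence to uniqueness of the Gibbs measure on the computation tree. Ihler et al. [2] and Mooij and Kappen [3] gave contraction conditions on the edge potentials that hold for all observations. Less is known about the second effect. Mooij and Kappen [3] gave an instance-by-instance test for binary models that takes local evidence into account. Roosta, Wainwright and Sastry [4] derived observation-dependent conditions for the reweighted family of algorithms [5], for both binary and multi-state variables, by bounding derivatives over a box of admissible messages. They noted that these conditions are conservative. Their work raises a natural question: *how reliable must the observations be to ensure convergence, whatever the prior?*

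For binary variables, the literature on approximate counting suggests an answer. Following Weitz [6], Sinclair et al. [7] and Li et al. [8] proved correlation decay for antiferromagnetic two-state systems up to the tree uniqueness threshold. Sly and Sun [9] proved hardness beyond it. Sufficient large-field conditions for inhomogeneous binary models appear in Zhang et al. [10] and Helmuth et al. [11]. With three or more states the picture is much less complete, and Liu et al. [12] have identified obstacles to extending Weitz's reduction. Recent multi-state criteria such as that of Li and Yang [13] constrain the interactions and allow arbitrary fields, so they address a different regime.

The main contribution of this paper is an exact answer for all alphabet sizes, all maximum degrees $\Delta\ge3$, and arbitrary inhomogeneous potentials. The threshold is always that of the antiferromagnetic Ising model. This is not a formal consequence of the binary case. Even above the threshold, the neighbors of a node may overrule its observation, and the remaining states can then compete among themselves. We prove that such competition never produces an instability earlier than the binary one.

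Two ingredients come from earlier work. Our weight on message perturbations is the potential function of Li et al. [8], specialized to the Ising model. Our treatment of exact marginals uses the telescoping recursions of Gamarnik and Katz [14] and Nair and Tetali [15]. The new ingredient is a contraction inequality for a node with arbitrarily many states (Lemma 5).

Section 2 fixes notation. Section 3 states and proves the threshold theorem. Section 4 treats reweighted algorithms and exact inference, Section 5 gives numerical values, and Section 6 concludes.

## 2 Background

### 2.1 Graphical models

Let $(V,E)$ be a finite simple graph, and let $\mathcal X=\{0,\dots,m-1\}$ with $m\ge2$. We consider distributions on $\mathcal X^V$ of the form

$$\mu(x)\propto\exp\Big\{\sum_{t\in V}\theta_t(x_t)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.\tag{1}$$

For a vector or matrix, $\operatorname{osc}$ denotes its largest entry minus its smallest. The *interaction strength* of an edge is $\operatorname{osc}\theta_{st}$. The *reliability* of a node is

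$$\eta_t=\max_{x\in\mathcal X}\Big\{\theta_t(x)-\log\sum_{y\ne x}e^{\theta_t(y)}\Big\},$$

and a maximizing $x$ is its *preferred state*. An Ising model with couplings $J_{st}$ and fields $h_t$ has strengths $2|J_{st}|$ and reliabilities $2|h_t|$.

Let $\mathcal M_m(\Delta,\phi,\eta)$ be the class of models (1) with maximum degree at most $\Delta$, all strengths at most $\phi$, and all reliabilities at least $\eta$. Edge potentials need not be symmetric or equal to one another, and different nodes may prefer different states.

### 2.2 Sum-product algorithms

Given edge weights $\rho_{st}\in(0,1]$, the reweighted algorithm [5] updates all messages in parallel by

$$M_{ts}(x)\leftarrow\sum_{y}\exp\Big\{\frac{\theta_{st}(x,y)}{\rho_{st}}+\theta_t(y)\Big\}\frac{\prod_{v\in N(t)\setminus s}M_{vt}(y)^{\rho_{vt}}}{M_{st}(y)^{1-\rho_{st}}},\tag{2}$$

where $N(t)$ is the neighborhood of $t$. Ordinary sum-product is the case $\rho\equiv1$. Messages are positive vectors, defined up to scale, and we compare them in the complete metric

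$$\operatorname{dist}(M,\widetilde M)=\max_{t\to s}\operatorname{osc}(\log M_{ts}-\log\widetilde M_{ts}).$$

## 3 Convergence Analysis

This section concerns ordinary sum-product. Write $d=\Delta-1$, $a=e^\phi$ and $\beta=d\tanh(\phi/2)$. If $\beta<1$, the algorithm converges for all observations [2, 3]. We assume throughout that $d\ge2$ and $\beta>1$.

We use the functions $H$ and $G=H'$ of [4], together with a third function $\gamma$:

$$H(u)=\log\frac{ae^u+1}{e^u+a},\qquad G(u)=\frac{\sinh\phi}{\cosh\phi+\cosh u},\qquad\gamma(z)=\frac{\cosh\phi-\cosh z}{\sinh\phi}.$$

The function $\gamma$ is even and concave, is nonnegative on $[-\phi,\phi]$, and satisfies $\gamma(z)\le\phi-z$. Direct calculation gives

$$\gamma\Big(\log\frac F{F'}\Big)=\frac{(aF-F')(aF'-F)}{(a^2-1)FF'},\qquad\gamma(H(u))=G(u)\le\gamma(0)=\frac\beta d.\tag{3}$$

Let $u_*>0$ solve $dG(u_*)=1$, and put $z_*=H(u_*)$. Then $\cosh u_*=d\sinh\phi-\cosh\phi$ and $\cosh z_*=\cosh\phi-(\sinh\phi)/d$. Define

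$$\eta_c=u_*+dz_*,\qquad\kappa=\sqrt{(1-1/\beta)(1-\beta/d^2)}.\tag{4}$$

### 3.1 Non-convergence for homogeneous models

We begin with the familiar antiferromagnetic instability, which shows that reliability $\eta_c$ is necessary.

**Proposition 1.** *Let $0<\eta<\eta_c$ and $m\ge2$. Every $\Delta$-regular graph carries a model in $\mathcal M_m(\Delta,\phi,\eta)$ for which sum-product, started from uniform messages, does not converge.*

*Proof.* For $m=2$, take $\theta_t=(0,-\eta)$ and $\theta_{st}(x,y)=\phi\,\mathbb 1\{x\ne y\}$. All messages remain equal to one another. The log-odds $u_n=\eta+d\log[M^n(0)/M^n(1)]$ satisfy $u_0=\eta$ and $u_{n+1}=\eta-dH(u_n)$.

Since $u+dH(u)$ is increasing, this recursion has a unique fixed point $\hat u$, and $0<\hat u<\min\{u_*,\eta\}$. The fixed point is repelling because $dG(\hat u)>1$. The map is injective and $u_0\ne\hat u$, so the orbit never lands on $\hat u$ and cannot converge.

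For $m>2$, replace state $1$ by $m-1$ copies, each of weight $e^{-\eta}/(m-1)$. The recursion is unchanged. ∎

### 3.2 Convergence for general discrete models

Our main result says that this example is the worst one.

**Theorem 2.** *If $\eta>\eta_c$, there is a constant $\alpha=\alpha(d,\phi,\eta)<1$ with the following property. For every $m\ge2$, every model in $\mathcal M_m(\Delta,\phi,\eta)$, and any two runs of sum-product,*

$$\operatorname{dist}(M^{n+1},\widetilde M^{n+1})\le\beta\alpha^{n}\operatorname{dist}(M^0,\widetilde M^0)\qquad\text{for all }n\ge0.\tag{5}$$

*In particular, the fixed point is unique, and the updates converge to it from every initialization.*

**Remarks:** Consider an Ising model on a $\Delta$-regular graph, with all strengths equal to $\phi$ and all reliabilities equal to $\eta$. The criterion of [4, Theorem 2] requires $\eta>u_*+d\phi$. It allows each incoming message to be maximally opposed to the observation and maximally sensitive at the same time. In fact a message of log-ratio $z$ has sensitivity at most $\gamma(z)$, which vanishes at $z=\pm\phi$. Accounting for this trade-off replaces $d\phi$ by $dz_*$. By (16) below, the tolerated error odds $e^{-\eta}$ increase by a factor between $e$ and $9$.

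### 3.3 Proof of Theorem 2

The three lemmas in this section hold for all real $d\ge2$. The first collects scalar inequalities and is proved in Appendix A. Put

$$R_c=e^{d\phi-\eta_c},\qquad B_c=(a+1)R_c,\qquad Q(x)=2x-\tfrac74x^2.$$

**Lemma 3.**

*(a) For all $u\in\mathbb R$ and $|Y|\le d\phi$, we have $d^2G(u)\gamma(Y/d)\le e^{-\kappa(u+Y-\eta_c)}$.*

*(b) We have $d\phi/2\le1+1/R_c$.*

*(c) The constant*

$$\alpha_0:=\max_{0\le x\le B_c/(1+B_c)}\min\Big\{\beta x,\ \sqrt{\beta B_cQ(x)/(2e)}\Big\}$$

*is less than one.*

*(d) If $\beta\ge3$, then $\beta B_c<2e$.*

We prove the theorem with

$$\alpha=\max\{\alpha_0,\ e^{-\kappa(\eta-\eta_c)/2}\}.$$

**A seminorm on perturbations.** Let $p$ be a positive probability vector on $\mathcal X$. Regard $\xi\in\mathbb R^m$ as a perturbation of $\log p$, and write $p\xi$ for the entrywise product. For $f,g\in[1,a]^m$, define a log-ratio and its derivative along $\xi$:

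$$z(f,g)=\log\frac{\langle p,f\rangle}{\langle p,g\rangle},\qquad\dot z(f,g)=\frac{\langle p\xi,f\rangle}{\langle p,f\rangle}-\frac{\langle p\xi,g\rangle}{\langle p,g\rangle}.$$

The vectors $f$ and $g$ stand for two rows of an edge factor. Let $\|\xi\|_p$ be the least $c\ge0$ such that $|\dot z(f,g)|\le c\sqrt{\gamma(z(f,g))}$ for all $f,g\in[1,a]^m$. This is a seminorm that vanishes on constant vectors.

Every pair of rows can be factored through an Ising edge. Put

$$\omega^+=\frac{af-g}{a^2-1},\qquad\omega^-=\frac{ag-f}{a^2-1},\qquad N^\pm=\langle p,\omega^\pm\rangle.$$

Then $\omega^\pm\in[0,1]^m$, $f=a\omega^++\omega^-$ and $g=\omega^++a\omega^-$. If $N^+N^-=0$, then $f$ and $g$ are proportional and $\dot z=0$. Otherwise set

$$u=\log\frac{N^+}{N^-},\qquad\delta=\frac{p\,\omega^+}{N^+}-\frac{p\,\omega^-}{N^-}.$$

We have $z=H(u)$, so the chain rule and (3) give

$$\frac{\dot z^2}{\gamma(z)}=G(u)\langle\delta,\xi\rangle^2.\tag{6}$$

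Since $\delta$ is a difference of probability vectors, it follows that

$$\|\xi\|_p\le\sqrt{\gamma(0)}\,\operatorname{osc}\xi.\tag{7}$$

The next lemma describes what a node can receive from its neighbors.

**Lemma 4.** *Suppose that $\|\xi_i\|_{p_i}\le1$, $f_i,g_i\in[1,a]^m$ and $w_i\ge0$, with $\sum_iw_i\le d$. Using the pair $(p_i,\xi_i)$, define $z_i=z(f_i,g_i)$ and $\ell_i=z(f_i,\mathbf 1)=\log\langle p_i,f_i\rangle$, with derivatives $\dot z_i$ and $\dot\ell_i$. Then*

$$\Big(\sum_iw_i\dot z_i\Big)^2\le d^2\gamma\Big(\frac1d\sum_iw_iz_i\Big),\qquad\Big(\sum_iw_i\dot\ell_i\Big)^2\le\frac d2\Big(d\phi-\sum_iw_i\ell_i\Big).$$

*Proof.* By Cauchy–Schwarz, the first left-hand side is at most $d\sum_iw_i\gamma(z_i)$. Add a term with $z=0$ and weight $d-\sum_iw_i$, and apply Jensen's inequality.

For the second bound, it suffices by Cauchy–Schwarz to prove $\dot\ell_i^2\le(\phi-\ell_i)/2$. Drop the index. Let $g=(a+1)\mathbf 1-f$, $F=\langle p,f\rangle$ and $F'=a+1-F$. Subtracting a constant from $\xi$, we may assume $\langle p,\xi\rangle=0$, and then $\dot z(f,g)=(a+1)\dot\ell/F'$. Hence (3) gives

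$$\dot\ell^2\le\frac{(F-1)(a-F)F'}{(a^2-1)F}.$$

Now $(F-1)/F\le(a-1)/a$, and $F'(a+F)=a(a+1)-F(F-1)\le a(a+1)$. Therefore

$$\dot\ell^2\le\frac{a-F}{a+F}=\tanh\frac{\phi-\ell}2\le\frac{\phi-\ell}2.\qquad∎$$

Accordingly, call a pair $(Z,\xi)\in[0,d\phi]^m\times\mathbb R^m$ *admissible* if, for all $y,y'\in\mathcal X$,

$$(\xi_y-\xi_{y'})^2\le d^2\gamma\big((Z_y-Z_{y'})/d\big),\tag{A1}$$

$$\xi_y^2\le\tfrac d2(d\phi-Z_y).\tag{A2}$$

The key step is that a reliable node contracts every admissible input.

**Lemma 5.** *Let $\theta\in\mathbb R^m$ have reliability at least $\eta>\eta_c$, let $(Z,\xi)$ be admissible, and let $p\propto e^{\theta+Z}$. Then $\|\xi\|_p\le\alpha$.*

*Proof.* Label the preferred state $0$. Put $R=e^{d\phi-\eta}\le R_c$ and $D_y=d\phi-Z_y+Z_0\ge0$. The reliability assumption says that

$$\sum_{y\ne0}p_ye^{D_y}\le Rp_0.\tag{8}$$

*Reduction to two cases.* Write $F=\langle p,f\rangle$ and $F'=\langle p,g\rangle$. By (3), the desired inequality is

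$$\big|F'\langle p\xi,f\rangle-F\langle p\xi,g\rangle\big|\le\alpha\sqrt{\frac{FF'(aF-F')(aF'-F)}{a^2-1}}.$$

For fixed $g$, the left side is convex in $f$. The right side is a constant times the geometric mean of the nonnegative concave functions $F(aF'-F)$ and $aF-F'$, so it is concave in $f$. The same holds with $f$ and $g$ exchanged. We may therefore assume $f_0,g_0\in\{1,a\}$.

We may also assume $N^\pm>0$. By (6), we must show that $G(u)\langle\delta,\xi\rangle^2\le\alpha^2$. Let $A^\pm=\{y:\pm\delta_y>0\}$, and define $q_y=N^\pm|\delta_y|$ for $y\in A^\pm$. Then

$$q_y\le p_y\omega^\pm_y\le p_y\qquad\text{for }y\in A^\pm.\tag{9}$$

We write $q(A)$ for $\sum_{y\in A}q_y$.

*Case 1: $f_0\ne g_0$.* By symmetry, take $(f_0,g_0)=(a,1)$. Then $\omega_0^+=1$ and $\omega_0^-=0$, so $0\in A^+$ and $q_0=p_0$. The positive and negative parts of $\delta$ have the same mass $\chi\in(0,1]$. Thus $q(A^\pm)=\chi N^\pm$ and $e^u=q(A^+)/q(A^-)$.

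Draw $y^+\in A^+$ and $y^-\in A^-$ independently, with probabilities proportional to $q$. Then $\langle\delta,\xi\rangle=\chi\,\mathbb E[\xi_{y^+}-\xi_{y^-}]$. Define $Y\ge0$ by $Y^2=\mathbb E(Z_{y^-}-Z_{y^+})^2$. The function $t\mapsto\gamma(\sqrt t)$ is concave, because $\cosh\sqrt t$ has nonnegative Taylor coefficients. Hence (A1) and Jensen's inequality give $\langle\delta,\xi\rangle^2\le d^2\gamma(Y/d)$. By Lemma 3(a), it remains to prove

$$u+Y\ge\eta.\tag{10}$$

Put $L=\log(q(A^+)/p_0)\ge0$ and $W=\mathbb EZ_{y^-}-Z_0\in[-d\phi,d\phi]$. The event $y^+=0$ has probability $e^{-L}$, so

$$Y\ge e^{-L/2}|W|\ge W-\tfrac12d\phi L.\tag{11}$$

Next combine (8) and (9), using Jensen's inequality on $A^-$ and $D_y\ge0$ on $A^+\setminus\{0\}$. Since $q(A^-)=p_0e^{L-u}$, we obtain

$$e^{L-u+d\phi-W}\le R-(e^L-1)\le R-L\le Re^{-L/R}.$$

Taking logarithms gives $u+W\ge\eta+(1+1/R)L$. Together with (11) and Lemma 3(b), this proves (10).

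*Case 2: $f_0=g_0$.* Now $\omega_0^+=\omega_0^-\ge1/(a+1)$. By symmetry, take $\delta_0\le0$. Let $S^\pm=A^\pm\setminus\{0\}$ and $\pi_\pm=\sum_{y\in S^\pm}|\delta_y|$, so that $|\delta_0|=\pi_+-\pi_-$. We may assume $\pi_+>0$. Let $\xi_\pm$ and $D_\pm$ be the $q$-weighted averages of $\xi_y$ and $D_y$ over $S^\pm$, taken to be zero over an empty set. Then

$$\langle\delta,\xi\rangle=\pi_-(\xi_+-\xi_-)+(\pi_+-\pi_-)(\xi_+-\xi_0).\tag{12}$$

We have $q(S^\pm)=\pi_\pm N^\pm$, and (9) shows that $(1-\pi_\pm)N^\pm\ge p_0\omega_0^\pm\ge p_0/(a+1)$. Setting $r_\pm=\pi_\pm/(1-\pi_\pm)$, we get $q(S^\pm)\ge p_0r_\pm/(a+1)$. Thus (8) and Jensen's inequality yield

$$r_+e^{D_+}+r_-e^{D_-}\le B:=(a+1)R\le B_c.$$

Since $e^D\ge\max\{1,eD\}$ for $D\ge0$, we conclude that

$$\pi_+\le\frac{B_c}{1+B_c},\qquad r_+D_++r_-D_-\le\frac Be.\tag{13}$$

We bound $\langle\delta,\xi\rangle$ in two ways. First, (A1) gives $\operatorname{osc}\xi\le d\sqrt{\gamma(0)}$, so

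$$G(u)\langle\delta,\xi\rangle^2\le\gamma(0)\pi_+^2(\operatorname{osc}\xi)^2\le(\beta\pi_+)^2.\tag{14}$$

Second, (A1) and $\gamma(z)\le\phi-z$ give $|\xi_\pm-\xi_0|\le\sqrt{dD_\pm}$ whenever $S^\pm$ is nonempty. Also, (A2) and $Z_0\ge0$ give $|\xi_\pm|\le\sqrt{dD_\pm/2}$. Substituting into (12),

$$|\langle\delta,\xi\rangle|\le\sqrt{d/2}\,\Big(\pi_-\sqrt{D_-}+c\sqrt{D_+}\Big),\qquad c=\pi_-+\sqrt2(\pi_+-\pi_-).$$

By Cauchy–Schwarz, $c^2\le\pi_+(2\pi_+-\pi_-)$, and consequently

$$\pi_-(1-\pi_-)+\frac{c^2}{r_+}\le2\pi_+(1-\pi_+)+\pi_-(\pi_+-\pi_-)\le Q(\pi_+).$$

Another application of Cauchy–Schwarz, with (13), now gives

$$G(u)\langle\delta,\xi\rangle^2\le\frac\beta2\,(r_+D_++r_-D_-)\,Q(\pi_+)\le\frac{\beta B_cQ(\pi_+)}{2e}.\tag{15}$$

By (13) and Lemma 3(c), the smaller of the bounds (14) and (15) is at most $\alpha_0^2$. ∎

**Completing the proof.** Let $\psi_{st}=\exp(\theta_{st}-\min\theta_{st})$, whose entries lie in $[1,a]$. We choose the scale of the messages by writing the updates as

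$$Z^n_{ts}=\sum_{v\in N(t)\setminus s}\log M^n_{vt},\qquad p^n_{ts}\propto e^{\theta_t+Z^n_{ts}},\qquad M^{n+1}_{ts}(x)=\langle p^n_{ts},\psi_{st}(x,\cdot)\rangle,$$

where $p^n_{ts}$ is a probability vector.

Interpolate linearly between $\log M^0$ and $\log\widetilde M^0$ with a parameter $\tau\in[0,1]$. At a fixed $\tau$, let $\xi^n_{ts}=\partial_\tau Z^n_{ts}$ and $c_n=\max_{t\to s}\|\xi^n_{ts}\|_{p^n_{ts}}$. By (7),

$$c_0\le d\sqrt{\gamma(0)}\operatorname{dist}(M^0,\widetilde M^0).$$

For any $c>c_n$, Lemma 4 with unit weights shows that each pair $(Z^{n+1}_{ts},\xi^{n+1}_{ts}/c)$ is admissible. Lemma 5 therefore gives $c_{n+1}\le\alpha c_n$. By the definition of the seminorm,

$$\operatorname{osc}\big(\partial_\tau\log M^{n+1}_{ts}\big)\le\sqrt{\gamma(0)}\,c_n\le\beta\alpha^n\operatorname{dist}(M^0,\widetilde M^0).$$

Integrating over $\tau$ proves (5). Some iterate of the update is thus a contraction of a complete metric space, and the remaining claims follow. ∎

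### 3.4 Explicit conditions for convergence

Two common ways of specifying observation quality lead to the following forms of the threshold.

**Corollary 6.** *For models of maximum degree at most $\Delta$ and strengths at most $\phi$, sum-product converges under either of the following conditions.*

*(a) Noise condition: the prior has zero node potentials, and each variable is observed through an $m$-ary symmetric channel with error probability $0<\varepsilon<\varepsilon_c:=1/(1+e^{\eta_c})$.*

*(b) Margin condition: at every node, the largest entry of $\theta_t$ exceeds all other entries by more than $\eta_c+\log(m-1)$.*

*Neither constant can be improved, for any $m$.*

*Proof.* In (a), every reliability equals $\log((1-\varepsilon)/\varepsilon)$, whatever is observed. In (b), every reliability is at least the margin minus $\log(m-1)$. Theorem 2 applies in both cases.

The model of Proposition 1 is the posterior for the all-zero channel output when $\varepsilon=1/(1+e^\eta)$, and its margin is $\eta+\log(m-1)$. This proves sharpness. ∎

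## 4 Reweighted Algorithms and Exact Inference

### 4.1 Convergence for reweighted updates

The reverse message enters (2) with a negative exponent. This preserves (A1) but not necessarily (A2), and leads to a side condition.

**Theorem 7.** *Let $d\ge2$ be real and $\beta=d\tanh(\phi/2)>1$. Suppose that every directed edge satisfies*

$$\operatorname{osc}\theta_{st}\le\rho_{st}\phi,\qquad\sum_{v\in N(t)\setminus s}\rho_{vt}+(1-\rho_{st})\le d,$$

*and that all reliabilities are at least $\eta>\eta_c$. Then the updates (2) converge geometrically to a unique fixed point, provided that $m=2$ or $d(e^\phi-1)e^{d\phi-\eta}<2e$. The last inequality holds automatically when $\beta\ge3$.*

*Proof.* Repeat the proof of Theorem 2 with $\psi_{st}=\exp\{(\theta_{st}-\min\theta_{st})/\rho_{st}\}$ and

$$Z^n_{ts}=\sum_{v\in N(t)\setminus s}\rho_{vt}\log M^n_{vt}+(1-\rho_{st})\log(a/M^n_{st}).$$

For $n\ge1$, this vector lies in $[0,d\phi]^m$. Lemma 4, with $f$ and $g$ exchanged for the reverse message, gives (A1).

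Condition (A2) was used only in Case 2 of Lemma 5, to bound the first term of (12). If $m=2$, that term vanishes because $\pi_-=0$. For general $m$, write instead

$$\langle\delta,\xi\rangle=\pi_+(\xi_+-\xi_0)-\pi_-(\xi_--\xi_0).$$

Then (A1), (13) and Cauchy–Schwarz give

$$G(u)\langle\delta,\xi\rangle^2\le\frac{\beta B}{e}\big[\pi_+(1-\pi_+)+\pi_-(1-\pi_-)\big]\le\frac{\beta B}{2e}.$$

This is less than one, since $\beta B=d(e^\phi-1)e^{d\phi-\eta}$. The final claim is Lemma 3(d). ∎

### 4.2 A matching computational threshold

Theorem 2 concerns an approximate algorithm. Its contraction inequality also controls the true posterior, on arbitrary graphs. Write $\mu_v$ for the marginal of $\mu$ at $v$. An FPRAS is a fully polynomial randomized approximation scheme.

**Theorem 8.** *Fix $m\ge2$, $\Delta\ge3$ and $\phi$ with $\beta>1$.*

*(a) Let $\eta>\eta_c$. Every model in $\mathcal M_m(\Delta,\phi,\eta)$ satisfies*

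$$\sum_{v\ne t}\big\|\mu_v(\cdot\mid x_t=y)-\mu_v\big\|_{\rm TV}\le1+\frac{\Delta}{1-\alpha}\qquad\text{for all }t\text{ and }y,$$

*also after conditioning on any set of other variables. Its Gibbs sampler mixes in time polynomial in $|V|$ and $\log(1/\min_x\mu(x))$. The partition function admits an FPRAS on this class, with the factors given as rational numbers.*

*(b) Let $0<\eta<\eta_c$. Unless $\mathrm{NP}=\mathrm{RP}$, the partition function admits no FPRAS on $\mathcal M_m(\Delta,\phi,\eta)$.*

See Appendix B for the proof. Part (b) is a direct application of [9]. For comparison with part (a), the deterministic large-field condition of Helmuth et al. [11, Theorem 7], which is stated for Ising models, reads $\eta\ge\Delta\phi+\log\Delta$ in our notation.

## 5 Numerical Comparison

The table evaluates the thresholds for the square grid ($\Delta=4$), where observations become necessary at $\phi=\log2\approx0.693$. We write $\eta_{\rm box}=u_*+d\phi$ for the Ising criterion of [4], and $\varepsilon_{\rm box}=1/(1+e^{\eta_{\rm box}})$. All entries come from the closed forms.

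| $\phi$ | $\eta_{\rm box}$ | $\eta_c$ | $\varepsilon_{\rm box}$ (Ising) | $\varepsilon_c$ (every $m$) |
|---|---|---|---|---|
| 0.7 | 2.30 | 0.41 | 0.091 | 0.400 |
| 0.8 | 3.19 | 1.65 | 0.040 | 0.161 |
| 1.0 | 4.31 | 2.94 | 0.013 | 0.050 |
| 2.0 | 8.65 | 7.42 | 0.00017 | 0.00060 |

For example, at $\phi=1$, a symmetric channel with 5% errors guarantees convergence for all edge potentials of that strength, every observed image and every number of labels. With 5.1% errors, convergence can fail on a toroidal grid.

## 6 Discussion

We have determined how reliable observations must be for sum-product to converge on all pairwise models of given degree and interaction strength. The answer does not depend on the alphabet. It is also the threshold for efficient approximation of the partition function by any algorithm, unless $\mathrm{NP}=\mathrm{RP}$.

Three questions remain. We have not treated the boundary case $\eta=\eta_c$. Theorem 7 ignores cancellation between forward and reverse messages, and we do not claim that it is sharp when $\rho\not\equiv1$. Finally, our hypothesis concerns every node, whereas Gaussian noise on a large graph leaves some nodes with nearly uninformative observations. A sharp threshold in that setting would have to depend on where those nodes lie.

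## A Proof of Lemma 3

Let $T=\tanh(\phi/2)=\beta/d$. Since $2\coth\phi=T+1/T$, definition (4) gives $\kappa^2=1-(2/d)\coth\phi+d^{-2}$. The formulas for $\cosh u_*$ and $\cosh z_*$ then yield

$$\sinh u_*=\kappa d\sinh\phi,\qquad\sinh z_*=\kappa\sinh\phi.$$

**(a)** The functions $u\mapsto\log(dG(u))$ and $Y\mapsto\log(d\gamma(Y/d))$ are concave. They vanish at $u_*$ and $dz_*$ respectively, and both have slope $-\kappa$ there. Add the two tangent-line bounds.

For the other parts, put $\nu=d(1+\kappa)$. Adding the hyperbolic sines and cosines, and substituting $2d\coth\phi=d^2(1-\kappa^2)+1$, we find

$$e^{u_*}=\frac{(\nu^2-1)\sinh\phi}{2d},\qquad e^{\phi-z_*}=\frac{\nu+1}{\nu-1}.\tag{16}$$

Consequently

$$R_c=\frac{2C}{d\sinh\phi},\qquad\beta B_c=2(1+T)C,\qquad\text{where }C=\frac{d^2}{\nu^2-1}\Big(\frac{\nu+1}{\nu-1}\Big)^d.\tag{17}$$

Regarded as a function of independent variables $(d,\kappa)$, the quantity $C$ decreases in each. Indeed, its two factors are $[(1+\kappa)^2-d^{-2}]^{-1}$ and $\exp\{2d\operatorname{artanh}(1/\nu)\}$, and $\operatorname{artanh}(x)/x$ is increasing. Comparing with $d=2$ and writing $k=2\kappa$, we get

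$$C\le c(k):=\frac{4(3+k)}{(1+k)^3}.\tag{18}$$

Let $\sigma=1-1/\beta$. When $\beta\le2$, we also use $k_0=\sqrt{\sigma(4-\beta)}$. It satisfies $k_0\le k$ by (4), and $k_0^2=5-\beta-4/\beta\le1$.

**(b)** By (17) and (18), it suffices to show that $(\phi-2/d)/\sinh\phi\le1/c(k)$. Using $\sinh\phi=2T/(1-T^2)$ and $\phi=2\operatorname{artanh}T\le2T+2T^3/(3(1-T^2))$, we obtain

$$\frac{\phi-2/d}{\sinh\phi}\le\sigma(1-T^2)+\frac{T^2}3=\kappa^2+T^2\Big(\frac13-\sigma^2\Big).$$

On the other hand,

$$\frac1{c(k)}=\kappa^2+\frac1{12}\Big(1+\frac{8k}{3+k}\Big).$$

If $\beta\ge2$, then $\sigma\ge1/2$ and $T^2(1/3-\sigma^2)\le1/12$, as required.

If $\beta<2$, put $b=\beta-1$. Since $T\le\beta/2$,

$$T^2\Big(\frac13-\sigma^2\Big)\le\frac{\beta^2-3b^2}{12}\le\frac{1+2b}{12}.$$

Moreover $k^2\ge k_0^2=b(3-b)/(1+b)\ge b^2$, so $8k/(3+k)\ge8b/(3+b)\ge2b$. This proves (b).

**(c)** By compactness, it suffices to show that each $x\in[0,B_c/(1+B_c)]$ satisfies $\beta x<1$ or $\beta B_cQ(x)<2e$. Note that $Q\le4/7$, and that $Q$ decreases on $[4/7,1]$.

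*Suppose $\beta\ge7/4$.* By (4), $\kappa$ increases with $d$, and increases with $\beta$ on $[1,d]$. Thus $k^2\ge27/28$, which gives $k>0.98$ and $c(k)<2.1$. Hence $\beta B_cQ(x)<4\cdot2.1\cdot\frac47=4.8<2e$.

In the two remaining cases $\beta<7/4$, and (17) and (18) give $\beta B_c\le(2+\beta)c(k_0)$.

*Suppose $k_0\le1/3$.* Then $\sigma\le1/18$, so $\beta<3/2$. The function $k^2c(k)=4-4(1+3k)/(1+k)^3$ is increasing and equals $5/8$ at $k=1/3$. Therefore

$$(\beta-1)B_c=\sigma\beta B_c\le\frac{2+\beta}{4-\beta}\,k_0^2c(k_0)\le\frac75\cdot\frac58<1.$$

It follows that $\beta x\le\beta B_c/(1+B_c)<1$.

*Suppose $1/3<k_0\le1$ and $\beta x\ge1$.* Then $Q(x)\le Q(1/\beta)=(8\beta-7)/(4\beta^2)$. We have

$$\frac{(2+\beta)(8\beta-7)}{\beta^2}=3+\sigma\Big(5+\frac{14}\beta\Big)\le3+7k_0^2,$$

because $7\beta+14/\beta\le21$ on $[1,2]$. Hence

$$\beta B_cQ(x)\le\frac{(3+7k_0^2)(3+k_0)}{(1+k_0)^3}.$$

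The polynomial

$$(3+7k^2)(3+k)-5.4(1+k)^3=3.6-13.2k+4.8k^2+1.6k^3$$

is convex for $k\ge0$ and negative at $k=1/3$ and $k=1$. Thus $\beta B_cQ(x)<5.4<2e$.

**(d)** If $\beta\ge3$, then $d\ge3$ and $\kappa\ge2/3$. By monotonicity, $C\le81/64$, so $\beta B_c\le81/16<2e$. ∎

## B Proof of Theorem 8

**Total influence.** We enlarge the class of models by allowing a node to carry additional *frozen factors* $b\in[1,a]^m$, which are not counted as part of $\theta_t$. The *load* of a node is its degree plus its number of frozen factors. We require all loads to be at most $\Delta$. Conditioning on a variable turns its edges into frozen factors at its neighbors, so the enlarged class is closed under conditioning.

Perturb each $\theta_v$ to $\theta_v+\tau h_v$, where $\operatorname{osc}h_v\le1$. Let $\zeta_t=\partial_\tau\log\mu_t$ at $\tau=0$. We claim that

$$\|\zeta_t\|_{\mu_t}\le K:=\frac{\sqrt{\gamma(0)}}{1-\alpha}\qquad\text{whenever $t$ has load at most }d.\tag{19}$$

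The proof is by induction on the number of nodes. Let $t$ have neighbors $v_1,\dots,v_j$, with edge factors $\psi_1,\dots,\psi_j$ taking values in $[1,a]$. Then $\mu_t\propto e^{\theta_t+\tau h_t+Z}$, where

$$e^{Z_y}=\prod_bb(y)\cdot\mathbb E\prod_{i=1}^j\psi_i(y,x_{v_i}).$$

The first product is over the frozen factors at $t$, and the expectation is in the model with $t$ deleted. Telescoping as in [14, 15] gives

$$Z_y=\sum_b\log b(y)+\sum_i\log\langle\mu_i^{y},\psi_i(y,\cdot)\rangle,\tag{20}$$

$$Z_y-Z_{y'}=\sum_b\log\frac{b(y)}{b(y')}+\sum_i\log\frac{\langle\mu_i^{yy'},\psi_i(y,\cdot)\rangle}{\langle\mu_i^{yy'},\psi_i(y',\cdot)\rangle}.\tag{21}$$

Here $\mu_i^y$ is the marginal at $v_i$ after deleting $t$ and attaching the frozen factor $\psi_l(y,\cdot)$ to $v_l$ for each $l<i$. For $\mu_i^{yy'}$, we also attach $\psi_l(y',\cdot)$ to $v_l$ for each $l>i$.

Each of these smaller models lies in the enlarged class, and $v_i$ has load at most $d$ in it. The induction hypothesis therefore applies. Treat each frozen factor at $t$ as a term of Lemma 4 with constant vectors $f,g$ and zero perturbation. Applied to (21) and (20), that lemma shows that $(Z,\partial_\tau Z/K)$ satisfies (A1) and (A2) respectively. By (7) and Lemma 5,

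$$\|\zeta_t\|_{\mu_t}\le\|h_t\|_{\mu_t}+\|\partial_\tau Z\|_{\mu_t}\le\sqrt{\gamma(0)}+\alpha K=K.$$

This argument includes the base case $j=0$, and proves (19).

For a node of any load, (19) and (21) give

$$\operatorname{osc}\zeta_t\le1+\Delta K\sqrt{\gamma(0)}\le K_1:=1+\frac{\Delta}{1-\alpha}.$$

Since $\zeta_t$ has mean zero under $\mu_t$, each of its entries is at most $K_1$ in absolute value. Finally,

$$\zeta_t(y)=\sum_v\big(\mathbb E[h_v(x_v)\mid x_t=y]-\mathbb E\,h_v(x_v)\big).$$

Take $h_t=0$, and let each other $h_v$ be the indicator of a set attaining the total variation distance. This proves the influence bound.

**Sampling and counting.** We use the following theorem of Feng et al. [16]. Let $\mu$ be a positive distribution on $\mathcal X^V$. For each conditioning that leaves $r\ge2$ variables free, let $\Psi$ be the matrix on those variables with zero diagonal and entries

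$$\Psi(t,v)=\max_{y,y'}\|\mu_v(\cdot\mid x_t=y)-\mu_v(\cdot\mid x_t=y')\|_{\rm TV},$$

computed under that conditioning. Suppose that its spectral radius is always at most $\min\{C_1,\vartheta(r-1)\}$, for constants $C_1$ and $\vartheta<1$. Then the Gibbs sampler reaches total variation error $\epsilon$ in time polynomial in $|V|$ and $\log(1/(\epsilon\min_x\mu(x)))$.

In our setting, the influence bound shows that the row sums of $\Psi$ are at most $2mK_1$. Every conditional marginal at a free node $v$ is at least $a^{-\Delta}$ times the probability vector proportional to $e^{\theta_v}$. Hence each entry of $\Psi$ is at most $\vartheta=1-a^{-\Delta}$. The theorem applies to $\mu$ and to all its conditionals. The standard reduction from counting to sampling [17] then gives an FPRAS.

**Hardness.** Sly and Sun [9] prove the following (see also [8, Theorem 3]). Suppose that the recursion of an antiferromagnetic two-state system on the $\Delta$-regular tree has derivative exceeding one in absolute value at its fixed point. Then, unless $\mathrm{NP}=\mathrm{RP}$, its partition function has no FPRAS on graphs of maximum degree $\Delta$.

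The binary model of Proposition 1 satisfies this hypothesis. The inequality is strict, so we may decrease $\phi$ and increase $\eta$ slightly to make the factors rational. Splitting state $1$ into $m-1$ copies preserves the partition function, which proves (b) for every $m$. ∎

## References

[1] S. Tatikonda and M. I. Jordan, "Loopy belief propagation and Gibbs measures," in *Uncertainty in Artificial Intelligence*, 2002.

[2] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *Journal of Machine Learning Research*, vol. 6, 2005.

[3] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Information Theory*, vol. 53, no. 12, 2007.

[4] T. Roosta, M. J. Wainwright, and S. Sastry, "Convergence analysis of reweighted sum-product algorithms," *IEEE Trans. Signal Processing*, vol. 56, no. 9, 2008. Theorem numbers refer to the UC Berkeley technical report.

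[5] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "A new class of upper bounds on the log partition function," *IEEE Trans. Information Theory*, vol. 51, no. 7, 2005.

[6] D. Weitz, "Counting independent sets up to the tree threshold," in *STOC*, 2006.

[7] A. Sinclair, P. Srivastava, and M. Thurley, "Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs," arXiv:1107.2368.

[8] L. Li, P. Lu, and Y. Yin, "Correlation decay up to uniqueness in spin systems," in *SODA*, 2013; arXiv:1111.7064.

[9] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Annals of Probability*, vol. 42, no. 6, 2014.

[10] J. Zhang, H. Liang, and F. Bai, "Strong spatial mixing for binary Markov random fields," arXiv:0911.5487.

[11] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran, and Q. Wu, "Approximation algorithms for the random-field Ising model," arXiv:2108.11889.

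[12] K. Liu, N. Mani, and F. Pernice, "Counterexamples to a Weitz-style reduction for multispin systems," arXiv:2411.06541.

[13] Z. Li and K. Yang, "Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs," arXiv:2609.12352.

[14] D. Gamarnik and D. Katz, "Correlation decay and deterministic FPTAS for counting list-colorings of a graph," in *SODA*, 2007.

[15] C. Nair and P. Tetali, "The correlation decay (CD) tree and strong spatial mixing in multi-spin systems," arXiv:math/0701494.

[16] W. Feng, H. Guo, Y. Yin, and C. Zhang, "Rapid mixing from spectral independence beyond the Boolean domain," in *SODA*, 2021.

[17] M. Jerrum, L. Valiant, and V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoretical Computer Science*, vol. 43, 1986.
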